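# Transfer Learning for General Estimating Equations When Every Covariate Is Shifted

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference under covariate shift usually assumes a bounded density ratio. If the number of covariates diverges and each of them is shifted, the source and target populations typically become mutually singular instead. We determine how well the target mean of a bounded response can then be estimated, when the covariates have a known order along which their influence fades.

For any two known covariate distributions and any known fading sequence, the minimax risk is within absolute constants of the root of one scalar equation. It is attained by stopping the density ratio sequentially, so that each observation is adjusted for its own number of covariates.

We then consider $d\gg\log n$ independent covariates with scales $\rho^j$, all shifted by the same smooth positive ratio, and a $\beta$-Hölder regression function. The minimax rate is exactly $n^{-\kappa}$, where
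$$\kappa=\frac{a}{2a+D_{1/(1-\kappa)}},\qquad a=\beta\log(1/\rho),$$
and $D_\alpha$ is the Rényi divergence of one covariate. In this model, empirical likelihood for smooth, bounded and nondegenerate estimating equations attains the rate, given a sufficiently accurate estimate of the one-dimensional ratio. It obeys Wilks' theorem after arbitrarily slight undersmoothing.

For categorical covariates whose distributions are unknown but within constant factors of product distributions, a hot-deck imputation attains the minimax exponent, which can be strictly smaller.

## 1 Introduction

Transfer learning under covariate shift uses a labelled sample from a source population $P$ to study a target population $Q$ in which only covariates are recorded. The two populations share the conditional distribution of the response. Yan and Chen (2024) studied parameters defined by general estimating equations (GEE) in this setting. They combined an estimated density ratio and multiple imputation in an orthogonal moment function, applied empirical likelihood (EL), and allowed the number $d$ of covariates to diverge.

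Their theory keeps the density ratio bounded. For independent covariates, a bound $M$ on the ratio forces the coordinatewise Kullback–Leibler divergences to sum to at most $\log M$. Almost all covariates must therefore be almost unshifted; see D'Amour et al. (2021). The examples of Yan and Chen point the other way. Their first simulation setting changes every coordinate from a uniform to a Beta variable, and their ozone study compares cities through current and lagged measurements.

We ask what can be transferred when every covariate is shifted. Omitting a covariate creates bias, while adjusting for it multiplies the second moment of the weights by a constant. The obvious response is to choose the number of covariates that balances these effects. We show that this loses a power of the sample size. The optimal weights let the number vary between observations, and their accuracy is governed by a Rényi divergence whose order is itself determined by the rate.

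### 1.1 Related works

**Covariate shift without a bounded ratio.** Kpotufe and Martinet (2021) and Zamolodtchikov (2026) give minimax rates for nonparametric classification and regression. Viel (2026) studies target expectations through nearest-neighbour matching. These results concern a fixed dimension. Oh (2026) allows mutually singular Gaussian designs for the recovery of finite-index maps. We impose no index structure, and in our Hölder model the regression function cannot be estimated at any polynomial rate.

**Importance weighting.** Chatterjee and Diaconis (2018) determine the sample size needed for importance sampling, and Ionides (2008) studies truncated weights. Ma et al. (2022) obtain the minimax risk for a given pair of discrete distributions when the regression function is only bounded. This corresponds to $d=1$ in our Theorem 1.

The closest rate result is that of Hu and Wager (2023), for partially observed Markov decision processes. They weight a fixed number of past steps and obtain the exponent $a/(2a+\zeta)$, where $1/a$ is a mixing time and $e^\zeta$ bounds the one-step ratio. They prove it optimal in the worst case under that bound. We work with independent units and find the optimal exponent for each pair of distributions. It replaces $\zeta$ by $D_{1/(1-\kappa)}$, which is smaller unless the ratio takes only the values $0$ and $e^\zeta$.

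**Linear functionals.** Donoho (1994) relates minimax risk over a convex class to a modulus of continuity. Armstrong and Kolesár (2021) apply this theory to treatment effects, and Mou et al. (2023) treat kernel classes without overlap. We use the same principle of pairing a linear estimator with a two-point bound. Our task is to find both members of the pair explicitly, uniformly in $d$.

### 1.2 Contributions

First, we characterize the minimax risk for regression functions with fading dependence on the covariates. The characterization holds for every known pair of covariate distributions, with no independence or overlap assumption.

Second, we find the exact rate over Hölder classes of every order, for independent, identically shifted covariates with geometrically decreasing scales. There is no logarithmic factor. In this model we also construct EL confidence regions for GEE parameters.

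Third, we compare with two standard approaches. The orthogonal estimator with a common number of covariates has a polynomially larger root mean squared error (RMSE). For categorical covariates, we determine exactly when imputation without a density ratio model retains the optimal exponent.

### 1.3 Organization

Section 2 gives the setup. Sections 3 and 4 construct the weights and establish the minimax rates. Section 5 treats EL inference, Section 6 makes the comparisons, and Section 7 concludes. All proofs are in the supplementary material (SM) that follows.

## 2 Notation and problem setup

Constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, $d$ or the tuning parameter $T$.

We observe $n$ independent copies $\mathbf Z_i=(\mathbf X_i,Y_i)$ from $P$ and, independently, $m$ copies of $\mathbf X=(X_1,\dots,X_d)$ from $Q$. We assume $P_{Y|\mathbf X}=Q_{Y|\mathbf X}$. The parameter $\theta_0\in\mathbb R^p$ solves $E_Q\,\mathbf g(\mathbf Z,\theta_0)=0$, where $\mathbf g$ has a fixed number, at least $p$, of components. Write $\mathbf m(\mathbf x,\theta)=E\{\mathbf g(\mathbf Z,\theta)\mid\mathbf X=\mathbf x\}$.

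Let $\mathcal F_L=\sigma(X_1,\dots,X_L)$. Let $r_L\in[0,\infty]$ be the ratio of the target and source densities of the first $L$ covariates, with $r_0=1$ and $0/0=0$.

Minimax statements concern the mean, so that $|Y|\le1$ and $\mathbf g=Y-\theta$. With $\mu(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$, define
$$\mathcal R_n(\mathcal G)=\inf_{\hat\theta}\ \sup_{P_{Y|\mathbf X}:\,\mu\in\mathcal G}E|\hat\theta-\theta_0|,$$
where the estimator may use $P_{\mathbf X}$ and $Q_{\mathbf X}$. We consider two classes $\mathcal G$.

**Definition 1.** Let $1=\rho_{-1}=\rho_0\ge\rho_1\ge\dots\ge\rho_d=0$. The *fading class* $\mathcal G(\boldsymbol\rho)$ contains the measurable functions $f$ with $|f|\le1$ such that $|f(\mathbf x)-f(\mathbf x')|\le\rho_L$ whenever $\mathbf x$ and $\mathbf x'$ agree in their first $L$ coordinates.

**Definition 2.** Let $\beta>0$ and $k=\lceil\beta\rceil$. The *Hölder class* $\mathcal H^\beta(B)$ contains the functions whose partial derivatives of order at most $k-1$ are bounded by $B$. Those of order $k-1$ must also be Hölder continuous in the Euclidean norm, with exponent $\beta-k+1$ and constant $B$.

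The Hölder class is used with the following design.

**Condition 1.** (i) $X_j=\rho^jU_j$ for a fixed $\rho\in(0,1)$, and $d/\log n\to\infty$. (ii) The $U_j\in[0,1]$ are i.i.d., with density $p_0$ under $P$ and $q_0\ne p_0$ under $Q$. (iii) $q_0=\ell p_0$, where $\log\ell$ has $k$ continuous derivatives on $[0,1]$.

Decreasing scales arise for principal component scores, and they place the covariates close to a low-dimensional set. Nevertheless, the total variation distance between $P_{\mathbf X}$ and $Q_{\mathbf X}$ tends to one.

Put $\Lambda(s)=\log E_Q\,\ell(U_1)^s$. The Rényi divergence of order $1+s$ is $D_{1+s}=\Lambda(s)/s$. Given $a>0$, define $\lambda$ and $\kappa$ by
$$\Lambda(\lambda)=(1-\lambda)a,\qquad \kappa=\frac{\lambda}{1+\lambda}.\tag{2.1}$$
Since $\Lambda$ is convex and $\Lambda(0)=0<\Lambda(1)$, there is a unique root $\lambda\in(0,1)$. Hence $\kappa<1/2$, and (2.1) is equivalent to $\kappa=a/\{2a+D_{1/(1-\kappa)}\}$.

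## 3 Stopped density ratios

Read the covariates of a unit one at a time. Adjusting for the first $L$ leaves a bias of at most $\rho_L$ and costs a weight $r_L$. For $T\ge1$, we stop when the cost reaches $T$ times the bias:
$$\tau=\min\{L\ge1:\ r_L\ge T\rho_L\}\le d.$$
This is a sequential probability ratio rule (Wald, 1947) with a decreasing boundary.

On the event $H=\{r_\tau>T\rho_{\tau-1}\}$, the last covariate makes the weight jump too far. We then go back one step and spread the corresponding target mass over the source units with the same first $\tau-1$ covariates. The resulting weight is
$$w_T=r_\tau\mathbb 1(H^c)+\sum_{L=0}^{\tau-1}r_L\,Q(r_{L+1}>T\rho_L\mid\mathcal F_L).\tag{3.1}$$
Its bias and variance are both controlled by
$$b(T)=E_Q\max_{0\le L\le d}\min(\rho_{L-1},\,r_L/T).$$

**Theorem 1.** *Let $P_{\mathbf X}$, $Q_{\mathbf X}$, $d$ and $\boldsymbol\rho$ be arbitrary.*

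*(i) For every $T\ge1$ and $f\in\mathcal G(\boldsymbol\rho)$,*
$$|E_P(w_Tf)-E_Qf|\le b(T),\qquad E_Pw_T^2\le4Tb(T).$$

*(ii) The equation $\epsilon=b(n\epsilon)$ has a unique solution $\epsilon_n\in[n^{-1/2},1]$, and*
$$\epsilon_n/8\le\mathcal R_n\{\mathcal G(\boldsymbol\rho)\}\le\sqrt5\,\epsilon_n.$$
*With $T=n\epsilon_n$, the estimator $n^{-1}\sum_iw_T(\mathbf X_i)Y_i$ has RMSE at most $\sqrt5\,\epsilon_n$.*

The theorem is non-asymptotic and allows infinite density ratios. The next result solves its equation for geometric fading. Case (a) includes the uniform-to-Beta shift of Yan and Chen (2024), and case (b) is a model for lagged covariates.

**Corollary 1.** *Let $\rho_L=\rho^L$ for $0\le L<d$, let $a=\log(1/\rho)>0$, and let $d/\log n\to\infty$. Suppose that one of the following holds.*

*(a) The covariates are i.i.d. in each population, with a bounded one-coordinate ratio $\ell=q_0/p_0$ and $q_0\neq p_0$.*

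*(b) The covariates form finite-state Markov chains with positive initial distributions and positive transition matrices $p_0\ne q_0$. In this case $\Lambda(s)$ denotes the log spectral radius of the matrix with entries $q_0(x,x')^{1+s}p_0(x,x')^{-s}$.*

*Then $\mathcal R_n\{\mathcal G(\boldsymbol\rho)\}\asymp n^{-\kappa}$, with $\kappa$ given by (2.1).*

## 4 Higher-order weights for Hölder classes

A smooth function has small interactions between late covariates, which (3.1) does not exploit. We therefore expand the density ratio into interactions and stop each one separately. Related decompositions are used in infinite-dimensional integration (Kuo et al., 2010).

Assume Condition 1. Let $a=\beta\log(1/\rho)$ and
$$d_0=\left\lceil\frac{\log n}{\min(\beta,1)\log(1/\rho)}\right\rceil.$$
Write $\delta_j=\ell(U_j)-1$ and $\delta_u=\prod_{j\in u}\delta_j$. Below, $u$ ranges over the subsets of $\{1,\dots,d_0\}$ with $|u|\le k$. Define
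$$(R_u,\gamma_u)=\begin{cases}\big(1,\ \rho^{\sum_{j\in u}j}\big),&|u|<k,\\[2pt] \big(r_{\min u-1},\ \rho^{\sum_{j\in u}j-(k-\beta)\min u}\big),&|u|=k.\end{cases}$$
Expanding $\prod_{j\le d_0}(1+\delta_j)$ and grouping the subsets by their $k$ largest elements gives $r_{d_0}=\sum_uR_u\delta_u$. The number $\gamma_u$ bounds the interaction of the covariates in $u$ for a function in $\mathcal H^\beta(1)$. We keep a term only where its cost is at most $T$ times this bound:
$$w_{T,\beta}=\sum_uR_u\,\delta_u\,\mathbb 1(R_u\le T\gamma_u).\tag{4.1}$$
These weights can be negative.

**Theorem 2.** *Under Condition 1, for every $\beta>0$,*
$$\mathcal R_n\{\mathcal H^\beta(1)\}\asymp n^{-\kappa},$$
*where $\kappa$ is given by (2.1) with $a=\beta\log(1/\rho)$. With $T=n^{1-\kappa}$, the estimator $n^{-1}\sum_iw_{T,\beta}(\mathbf X_i)Y_i$ has RMSE $O(n^{-\kappa})$ uniformly over the class.*

The rate has the familiar form $n^{-\beta/(2\beta+d^*)}$, with effective dimension $d^*=D_{1/(1-\kappa)}/\log(1/\rho)$. This dimension measures the shift and does not depend on the number of covariates.

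Estimating $\mu$ itself is much harder. Suppose $p_0$ is bounded away from zero and infinity. For each fixed $J$, the class contains a Hölder ball in $J$ variables, so the lower bound $n^{-\beta/(2\beta+J)}$ of Stone (1982) applies. Thus no polynomial rate is possible for $\mu$.

## 5 Empirical likelihood inference

We return to general estimating equations and allow $\ell$ to be unknown. Let $\hat\ell$ be computed from a pilot sample independent of $\mathbf Z_1,\dots,\mathbf Z_n$. Let $\hat w$ be (4.1) with $\hat\ell$ in place of $\ell$. The log EL ratio is
$$\mathcal L_n(\theta)=-\sup\Big\{\sum_i\log(n\pi_i):\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_i\hat w(\mathbf X_i)\mathbf g(\mathbf Z_i,\theta)=0\Big\}.$$
Let $\hat\theta$ minimize $\mathcal L_n$ over a fixed compact convex set $\Theta$, and put $W_n(\theta)=2\mathcal L_n(\theta)-2\mathcal L_n(\hat\theta)$.

**Condition 2.** The following hold uniformly in $n$.

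(i) $\theta_0$ is bounded away from the boundary of $\Theta$, and $\|E_Q\mathbf g(\mathbf Z,\theta)\|\ge c\|\theta-\theta_0\|$ on $\Theta$.

(ii) $\mathbf g$ and its first two derivatives in $\theta$ are bounded.

(iii) The components of $\mathbf m(\cdot,\theta)$ belong to $\mathcal H^\beta(B)$ for all $\theta$.

(iv) With probability tending to one, the smallest eigenvalue of $\Omega_n=E_P\{\hat w^2\mathbf g(\mathbf Z,\theta_0)^{\otimes2}\}/E_P\hat w^2$ is at least $c$. Here the expectations are conditional on the pilot sample.

**Condition 3.** (i) $\|\hat\ell-\ell\|_\infty=O_p(n^{-\kappa'})$ for some $\kappa'>\kappa$. (ii) $T$ depends only on the pilot sample, and $T=\omega_nn^{1-\kappa}\{1+o_p(1)\}$ for a sequence $1\le\omega_n\le\log n$.

Condition 2 (iv) holds if $E\{\mathbf g(\mathbf Z,\theta_0)^{\otimes2}\mid\mathbf X\}\succeq cI$. Condition 3 (i) involves only a function of one variable. With pilot sample sizes of order $n$, it holds for a ratio of standard density estimators when $p_0$ and $q_0$ are positive and $\beta_1$-Hölder with $\beta_1/(2\beta_1+1)>\kappa$. For Condition 3 (ii), one may use any pilot estimate of $\kappa$ with error $o_p(1/\log n)$, such as the plug-in solution of (2.1).

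**Theorem 3.** *Assume Conditions 1–3.*

*(i) For every fixed $c_0\ge0$,*
$$\sup\{\|\theta-\theta_0\|:W_n(\theta)\le c_0\}=O_p(\omega_n^{1/2}n^{-\kappa}).$$
*In particular, $\hat\theta-\theta_0=O_p(n^{-\kappa})$ when $\omega_n=1$.*

*(ii) If $\omega_n\to\infty$, then $W_n(\theta_0)\to\chi^2_p$ in distribution.*

Wilks' theorem thus holds although the populations become singular, and the confidence region exceeds the minimax size by an arbitrarily slowly growing factor.

With a bounded ratio, Yan and Chen (2024, Section 6.1) find that weighting alone leads to a weighted chi-square limit. That effect is absent here because $\kappa<1/2$, which leaves room for the error of $\hat\ell$ to be negligible. No estimate of $\mathbf m$ is needed.

## 6 Related methods

### 6.1 Orthogonal moments with a common number of covariates

Applied to the first $L$ covariates with the true ratio, the orthogonal moment function of Yan and Chen (2024) gives
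$$\hat\theta_L=\frac1n\sum_{\rm source}r_L(\mathbf X_i)\{Y_i-\bar\mu(\mathbf X_i)\}+\frac1m\sum_{\rm target}\bar\mu(\mathbf X_i).$$
We allow $\bar\mu$ to be any bounded nonrandom function of those covariates, including the true regression on them.

**Proposition 1.** *Under Condition 1, for every $0\le L\le d$, the worst-case RMSE of $\hat\theta_L$ over $\mathcal H^\beta(1)$ is at least $cn^{-a/(2a+D_2)}$. Moreover, $a/(2a+D_2)<\kappa$.*

A common number of covariates incurs the Rényi divergence of order two. Stopping lowers the order to $1/(1-\kappa)$.

### 6.2 Imputation without a density ratio model

Theorem 1 (i) applies to any two distributions, including the empirical distributions of categorical covariates. Apply (3.1) to them, and take $T=n\hat\epsilon_n$, where $\hat\epsilon_n$ solves the empirical version of $\epsilon=b(n\epsilon)$.

The resulting estimator $\hat\theta_{\rm imp}$ is a hot-deck imputation. Each target unit receives the mean response of the source units that share its first $\tau$ covariates, or its first $\tau-1$ on $H$. These imputed values are then averaged. Only $\boldsymbol\rho$ has to be specified.

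Let $p_0\ne q_0$ be positive probability mass functions on a finite alphabet. Let $\mathcal P$ contain all pairs $(P_{\mathbf X},Q_{\mathbf X})$ whose densities with respect to $p_0^{\otimes d}$ and $q_0^{\otimes d}$, respectively, lie in $[1/2,2]$. Define $\kappa_0>0$ by
$$\rho\sum_xq_0(x)\,p_0(x)^{-\kappa_0}=1.$$

**Theorem 4.** *Let $\boldsymbol\rho$, $d$ and $\kappa$ be as in Corollary 1 (a), and let $m\asymp n$.*

*(i) Uniformly over $\mathcal P$ and $\mu\in\mathcal G(\boldsymbol\rho)$, we have $E|\hat\theta_{\rm imp}-\theta_0|\lesssim n^{-\min(\kappa,\kappa_0)}$.*

*(ii) For every $\eta>0$, every estimator that does not know the pair in $\mathcal P$ has worst-case risk at least $c_\eta n^{-\min(\kappa,\kappa_0)-\eta}$ for large $n$. This holds even if it knows $p_0$ and $q_0$.*

The exponent $\kappa_0$ describes how soon the source sample runs out of donors. Knowing the covariate distributions improves the exponent exactly when $\kappa_0<\kappa$. If $p_0$ is uniform on $A$ letters, this means $\log A>2a+D_{1/(1-\kappa)}$. The result quantifies, in this model, the observation of Robins and Ritov (1997) that known selection probabilities can overcome the curse of dimensionality.

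## 7 Discussion

Mutual singularity does not prevent transfer at a polynomial rate when the influence of the covariates fades geometrically. Attaining the best rate calls for weights that adjust different observations for different numbers of covariates.

Several restrictions remain. The order of the covariates, the decay and the smoothness are taken as known, and we do not study adaptation. Theorems 2 and 3 require independent covariates, although Theorem 1 does not. Theorem 4 identifies the exponent but not possible subpolynomial factors. Finally, the units are independent, so overlapping lag windows from one time series are not covered.

## Supplementary material

### A. Proofs of Theorem 1 and Corollary 1

**Theorem 1 (i).** We prove both bounds with $b(T)$ replaced by the smaller quantity
$$b^\circ(T)=E_Q\min(\rho_{\tau-1},r_\tau/T)=E_Q(r_\tau/T;H^c)+E_Q(\rho_{\tau-1};H).$$
If $\varphi$ is bounded, $\mathcal F_L$-measurable and zero on $\{r_L=\infty\}$, then $E_P(r_L\varphi)=E_Q\varphi$. Also, $r_L\le T\rho_L$ on $\{L<\tau\}$. Put
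$$A_L=\mathbb 1(L<\tau)\,r_L\,Q(r_{L+1}>T\rho_L\mid\mathcal F_L).$$
Since $\{L<\tau,\ r_{L+1}>T\rho_L\}=H\cap\{\tau=L+1\}$, every bounded $\mathcal F_L$-measurable $\varphi$ satisfies
$$E_P(A_L\varphi)=E_Q(\varphi;\,H,\ \tau=L+1).\tag{A.1}$$

Let $\bar f_L=E_P(f\mid\mathcal F_L)$, defined by integrating out the remaining coordinates. Then $|\bar f_L-f|\le\rho_L$ everywhere. Changing measure in each term of (3.1) gives
$$E_P(w_Tf)=E_Q(\bar f_\tau;H^c)+E_Q(\bar f_{\tau-1};H).$$
The bias is therefore at most $E_Q(\rho_\tau;H^c)+E_Q(\rho_{\tau-1};H)$. This is at most $b^\circ(T)$, because $\rho_\tau\le r_\tau/T$.

For the second moment, $E_P(r_\tau^2;H^c)=E_Q(r_\tau;H^c)$. By (A.1),
$$\sum_{L'\ge L}E_P(A_LA_{L'})\le E_QA_L=E_Q(r_L;H,\tau=L+1)\le T\rho_L\,Q(H,\tau=L+1).$$
Hence $E_P(\sum_LA_L)^2\le2TE_Q(\rho_{\tau-1};H)$. The inequality $(x+y)^2\le2x^2+2y^2$ now gives $E_Pw_T^2\le4Tb^\circ(T)$.

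**Theorem 1 (ii).** The function $b$ is continuous and nonincreasing, and $\min(1,1/T)\le b(T)\le1$. This gives the existence, uniqueness and range of $\epsilon_n$. For $T=n\epsilon_n$, part (i) bounds the mean squared error by $b(T)^2+4Tb(T)/n=5\epsilon_n^2$.

For the lower bound, put $f_{-1}=0$ and
$$f_L=\max_{0\le j\le L}\min(\rho_{j-1},r_j/T).$$
The terms with $j>L$ lie in $[0,\rho_L]$, so $f_d\in\mathcal G(\boldsymbol\rho)$. Whenever $f_L>f_{L-1}$, we have $f_L\le r_L/T$. Therefore
$$E_Pf_d^2\le2\sum_LE_P\{f_L(f_L-f_{L-1})\}\le\frac2T\sum_LE_Q(f_L-f_{L-1})=\frac{2b(T)}T=\frac2n.$$

Take $Y\in\{-1,1\}$ with $\mu=0$ or $\mu=f_d/2$. The two values of $\theta_0$ differ by $\epsilon_n/2$. The Kullback–Leibler divergence between the two data distributions is at most $nE_P(f_d/2)^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound gives a risk of at least $\frac12\cdot\frac{\epsilon_n}2\cdot\frac12$. ∎

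**Corollary 1.** Let $T=n^{1-\kappa}$, so that $T^{-\lambda}=T/n=n^{-\kappa}$. Let $v=1$ in case (a). In case (b), let $v$ be the positive right Perron eigenvector of the stated matrix at $s=\lambda$. By (2.1),
$$M_L=v(X_L)\,r_L^\lambda\,\rho^{(1-\lambda)L},\qquad L\ge1,$$
is a $Q$-martingale whose mean is a positive constant.

The one-step ratios are bounded, so $r_\tau\le CT\rho^\tau$. Hence $M_\tau\asymp T^\lambda\rho^\tau$ on $\{\tau<d\}$, and $M_\tau\lesssim T^\lambda\rho^d=o(1)$ otherwise. Optional stopping gives $E_Q(\rho^\tau;\tau<d)\asymp T^{-\lambda}$, and thus $b^\circ(T)\asymp n^{-\kappa}$.

The bounds proved with $b^\circ$ give the upper rate. Monotonicity of $b$ gives $\epsilon_n\ge\min\{T/n,b(T)\}\gtrsim n^{-\kappa}$, which gives the lower rate. ∎

### B. Proof of Theorem 2

The first lemma is the exponential change of measure used in Cramér's ruin estimate; see Feller (1971, Chapter XII).

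**Lemma 1.** *Let $V_L$ be a random walk with $V_0=0$ and bounded i.i.d. steps. Suppose that $\varrho Ee^{sV_1}=1$ for some $\varrho,s\in(0,1)$.*

*(i) For all $t>0$, $\ \sum_{L\ge0}\varrho^LE\min(1,e^{V_L}/t)\le Ct^{-s}$.*

*(ii) Let $\sigma(t)=\min\{L:V_L>\log t\}$, and let $L_n\ge\log n/\log(1/\varrho)-O(1)$. For large $n$ and all $1\le t\le n$,*
$$E\{\varrho^{\sigma(t)};\ \sigma(t)\le L_n\}\ge ct^{-s}.$$

*Proof.* Tilt the step distribution by $\varrho e^{sV_1}$, and write $\tilde E$ for the new expectation. The convex function $z\mapsto\log(\varrho Ee^{zV_1})$ equals $\log\varrho$ at $0$ and vanishes at $s$. The tilted drift, which is its derivative at $s$, is therefore at least $\log(1/\varrho)/s$.

The sum in (i) equals $t^{-s}\sum_L\tilde E\varphi(V_L-\log t)$, where $\varphi(v)=\min\{e^{-sv},e^{(1-s)v}\}$. By the strong Markov property, the expected number of visits to any unit interval is at most the expected number of visits to $[-1,1]$ starting from zero. The latter is finite by Hoeffding's inequality. Summing over unit intervals proves (i).

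The expectation in (ii) equals $\tilde E\{e^{-sV_{\sigma(t)}};\sigma(t)\le L_n\}$. The overshoot over $\log t$ is bounded. Since $s<1$, the law of large numbers shows that $V_{L_n}>\log n$ with tilted probability tending to one. ∎

In the rest of this section, $\varrho=\rho^\beta=e^{-a}$ and $V_L=\log r_L+aL$. By (2.1), Lemma 1 applies under $Q$ with $s=\lambda$ and $L_n=d_0-k$.

**Lemma 2.** *Assume Condition 1, and let $n^{1/2}\le T\le n$. Let $I_u\in\{0,1\}$ be constant if $|u|<k$ and $\mathcal F_{\min u-1}$-measurable if $|u|=k$. Suppose that*
$$\mathbb 1(R_u\le T\gamma_u/2)\le I_u\le\mathbb 1(R_u\le2T\gamma_u).$$
*Then, for large $n$, the weight $w=\sum_uR_uI_u\delta_u$ satisfies*
$$\sup_{f\in\mathcal H^\beta(1)}|E_P(wf)-E_Qf|\lesssim T^{-\lambda},\qquad E_Pw^2\asymp\sum_uE_Q(R_uI_u)\asymp T^{1-\lambda}.$$
*In addition, $\max_uR_uI_u\lesssim T^{1-c}$ for some $c>0$.*

*Proof.* We first show that
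$$\sum_uE_Q\min(\gamma_u,R_u/T)\lesssim T^{-\lambda}.\tag{B.1}$$
If $|u|<k$, the summand is at most $T^{-\lambda}\gamma_u^{1-\lambda}$, and these bounds are summable.

If $|u|=k$, write $u=\{L+1,L+1+s_2,\dots,L+1+s_k\}$. Then $R_u=r_L$ and $\gamma_u=\varrho^L\gamma$, where $\gamma=\varrho\rho^{s_2+\dots+s_k}$. Lemma 1 (i) with $t=T\gamma$ bounds the sum over $L$ by $C\gamma^{1-\lambda}T^{-\lambda}$. This is summable over $s_2,\dots,s_k$ because $\lambda<1$, which proves (B.1).

*Bias.* A mixed difference of $f\in\mathcal H^\beta(1)$ in the coordinates $u$ is at most $\gamma_u$ in absolute value. For $|u|<k$, this follows by integrating the mixed derivative. For $|u|=k$, differentiate in $u\setminus\{\min u\}$ and use Hölder continuity in the remaining coordinate.

Integrating $\delta_uf$ over the coordinates $u$ under $P$ amounts to integrating $f$ against $\bigotimes_{j\in u}(q_0-p_0)$. The result is an average of mixed differences. Consequently,
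$$|E_P\{R_u(1-I_u)\delta_uf\}|\le\gamma_uQ(I_u=0)\le2E_Q\min(\gamma_u,R_u/T).$$
Also,
$$|E_Qf-E_P(r_{d_0}f)|\le\sum_{j>d_0}\rho^{\min(\beta,1)j}\lesssim n^{-1}.$$
Together with (B.1), these inequalities prove the bias bound.

*Second moment.* The terms of $w$ are orthogonal in $L_2(P)$. To see this, let $j$ be the largest element of $u\triangle u'$, say $j\in u$. The term indexed by $u$ depends on $X_j$ only through the centred factor $\delta_j$. The term indexed by $u'$ can depend on $X_j$ only if $|u'|=k$ and $j<\min u'$. This would imply $u\supset u'\cup\{j\}$, which is impossible.

With $\chi=E_P\delta_1^2>0$, it follows that
$$E_Pw^2=\sum_u\chi^{|u|}E_Q(R_uI_u).$$
The upper bound follows from $R_uI_u\le2T\min(\gamma_u,R_u/T)$ and (B.1).

For the lower bound, retain only the sets $u=\{L+1,\dots,L+k\}$. They have $\gamma_u=c_1\varrho^L$ for a constant $c_1\le1$. Put $t=c_1T/2$ and $\sigma=\sigma(t)$. At $L=\sigma-1$ we have $I_u=1$ and $r_L\ge ct\varrho^\sigma$. Lemma 1 (ii) gives
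$$\sum_uE_Q(R_uI_u)\ge ct\,E_Q(\varrho^\sigma;\sigma\le d_0-k)\gtrsim T^{1-\lambda}.$$

*Maximum.* Let $\zeta=\|\log\ell\|_\infty$. For $|u|=k$ and $L=\min u-1$,
$$R_uI_u\le\min(2Te^{-aL},e^{\zeta L})\le(2T)^{\zeta/(\zeta+a)}.$$
For smaller sets, $R_u=1$. ∎

**Upper bound in Theorem 2.** By Lemma 2, the mean squared error is at most $C(T^{-2\lambda}+T^{1-\lambda}/n)$. This equals $2Cn^{-2\kappa}$ at $T=n^{1-\kappa}$.

**Lower bound in Theorem 2.** We construct a smooth version of the function used in Section A. Let $T=n^{1-\kappa}$ and $\psi(v)=e^v/(1+e^v)$. Fix $A\ge2$ with $A\beta>k$, and define
$$f_L=\varrho^L\psi(V_L-\log T),\qquad F=\sum_{L=0}^{d_0}f_L^A,\qquad f=F^{1/A},\qquad h=f^{1/\beta}.$$
We have $f_L\le\min(\varrho^L,r_L/T)$ and $f^2\le\sum_Lf_L^2$. At $L=\sigma(T)$ we also have $f_L\ge\varrho^L/2$. Lemma 1 therefore gives
$$E_Qf\gtrsim T^{-\lambda}=n^{-\kappa},\qquad E_Pf^2\le T^{-1}\sum_LE_Qf_L\lesssim T^{-1-\lambda}=n^{-1}.\tag{B.2}$$

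It remains to show that $f\in\mathcal H^\beta(C)$, with $C$ independent of $n$ and $d$. Let $\|\nabla^i\cdot\|$ be the Euclidean operator norm of the $i$th derivative in $\mathbf x$. For $1\le i\le k$,
$$\|\nabla^iV_L\|\le C\sum_{j\le L}\rho^{-ij}\le C\rho^{-iL},\qquad |(\psi^A)^{(i)}|\le C\psi^A.$$
The chain rule gives $\|\nabla^if_L^A\|\le Cf_L^A\rho^{-iL}$.

Now sum over $L$. The terms with $\rho^L\ge h$ contribute at most $CFh^{-i}$. The remaining terms contribute at most
$$C\sum_{L:\rho^L<h}\rho^{(A\beta-i)L}\le Ch^{A\beta-i}=CFh^{-i}.$$
Thus $\|\nabla^iF\|\le CFh^{-i}$. A second application of the chain rule yields
$$\|\nabla^if\|\le Ch^{\beta-i}\quad(0\le i\le k),\qquad\|\nabla h\|\le C_1.$$
Since $h$ is bounded, so are the derivatives of $f$ of order at most $k-1$.

For Hölder continuity, let $\Delta=\|\mathbf x-\mathbf x'\|$ and consider two cases.

- If $\Delta\le h(\mathbf x)/(2C_1)$, then $h\ge h(\mathbf x)/2$ on the segment joining the two points. The increment of $\nabla^{k-1}f$ is at most $Ch(\mathbf x)^{\beta-k}\Delta\le C\Delta^{\beta-k+1}$.
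- Otherwise $h\le C\Delta$ at both points. Then $\|\nabla^{k-1}f\|\le C\Delta^{\beta-k+1}$ at both points, and the same bound on the increment follows.

Hence $f\in\mathcal H^\beta(C)$. Finally, take $Y\in\{-1,1\}$ with $\mu=0$ or $\mu=cf$, for a small constant $c$. By (B.2), the two-point argument of Section A gives a risk of order at least $n^{-\kappa}$. ∎

### C. Proof of Theorem 3

**Estimated weights.** Fix $\kappa''\in(\kappa,\kappa')$ and condition on the pilot sample. With probability tending to one, we have $\|\hat\ell-\ell\|_\infty\le n^{-\kappa''}$, Condition 2 (iv) holds, and $T$ is within a factor two of $\omega_nn^{1-\kappa}$. We work on this event.

Uniformly in $u$, we have $\hat R_u/R_u=1+O(d_0n^{-\kappa''})$. The indicators $I_u=\mathbb 1(\hat R_u\le T\gamma_u)$ therefore satisfy the assumptions of Lemma 2. With $w$ as in that lemma,
$$|\hat w-w|\le Cd_0n^{-\kappa''}\sum_uR_uI_u.$$
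There are $O(\log^kn)$ sets $u$. Each has $E_PR_u=1$ and $E_P(R_uI_u)^2=E_Q(R_uI_u)\lesssim T^{1-\lambda}$.

Put $s_n=(E_P\hat w^2/n)^{1/2}$. Lemma 2 and Condition 2 (iii) now give
$$s_n\asymp\omega_n^{(1-\lambda)/2}n^{-\kappa},\qquad\frac{\|\hat w\|_\infty}{ns_n}\to0,\qquad\sup_\theta\|E_P\{\hat w\,\mathbf g(\mathbf Z,\theta)\}-E_Q\mathbf g(\mathbf Z,\theta)\|\lesssim n^{-\kappa}.\tag{C.1}$$

**Empirical process bounds.** Define
$$\xi_i(\theta)=\frac{\hat w(\mathbf X_i)\mathbf g(\mathbf Z_i,\theta)}{ns_n},\qquad S(\theta)=\sum_i\xi_i(\theta),\qquad G(\theta)=S(\theta)-ES(\theta).$$
We use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). If $|f_\theta-f_{\theta'}|\le F\|\theta-\theta'\|$, then the empirical process $\mathbb G_n$ satisfies
$$E\sup_{\|\theta-\theta_0\|\le\eta}|\mathbb G_n(f_\theta-f_{\theta_0})|\le C_p\,\eta\,\|F\|_{L_2(P)}.$$
Taking $F=C|\hat w|$ gives
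$$\sup_{\|\theta-\theta_0\|\le\eta}\|G(\theta)-G(\theta_0)\|=O_p(\eta),\qquad\sup_{\theta\in\Theta}\|G(\theta)\|=O_p(1).\tag{C.2}$$
By (C.1), $\max_i\sup_\theta\|\xi_i(\theta)\|\to0$, and $\sum_i\sup_\theta\|\xi_i(\theta)\|^2=O_p(1)$. Chebyshev's inequality and Lipschitz continuity give $\sum_i\xi_i(\theta)^{\otimes2}=\Omega_n+o_p(1)$, uniformly on shrinking neighbourhoods of $\theta_0$.

**Expansion of the EL ratio.** We follow the standard dual argument (Qin and Lawless, 1994; Owen, 2001). For every $t$ at which the logarithms are defined,
$$\mathcal L_n(\theta)\ge\sum_i\log\{1+t^{\rm T}\xi_i(\theta)\},\tag{C.3}$$
with equality at a stationary point.

For bounded $t$ and $\|\theta-\theta_0\|\le Ms_n$, the right side equals $t^{\rm T}S(\theta)-t^{\rm T}\Omega_nt/2+o_p(1)$ uniformly. On the same set, $S(\theta)=O_p(1)$ uniformly. Concavity in $t$ then gives, for each fixed $M$,
$$2\mathcal L_n(\theta)=S(\theta)^{\rm T}\Omega_n^{-1}S(\theta)+o_p(1)\quad\text{uniformly on }\|\theta-\theta_0\|\le Ms_n.\tag{C.4}$$
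In particular, $\mathcal L_n(\hat\theta)\le\mathcal L_n(\theta_0)=O_p(1)$.

**Part (i).** In (C.3), take $t$ to be the unit vector in the direction of $S(\theta)$. Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. By (C.1), (C.2) and Condition 2 (i), uniformly on $\Theta$,
$$\mathcal L_n(\theta)\ge\|S(\theta)\|-O_p(1)\ge c\|\theta-\theta_0\|/s_n-O_p(1).$$
Since $s_n\lesssim\omega_n^{1/2}n^{-\kappa}$, this proves (i).

**Part (ii).** If $\omega_n\to\infty$, the bias in (C.1) is $o(s_n)$. The Lindeberg theorem gives $\Omega_n^{-1/2}S(\theta_0)\to N(0,I)$ in distribution.

Let $\Gamma=E_Q\{\partial\mathbf g(\mathbf Z,\theta_0)/\partial\theta^{\rm T}\}$. Its smallest singular value is at least $c$, by Condition 2 (i). By (C.1) and (C.2), uniformly on $\|\theta-\theta_0\|\le Ms_n$,
$$S(\theta)=S(\theta_0)+\Gamma(\theta-\theta_0)/s_n+o_p(1).$$
Minimize (C.4), using part (i). Up to $o_p(1)$, the statistic $W_n(\theta_0)$ is the squared length of the projection of $\Omega_n^{-1/2}S(\theta_0)$ onto the $p$-dimensional column space of $\Omega_n^{-1/2}\Gamma$. Its limit is $\chi_p^2$. ∎

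### D. Proof of Proposition 1

Take $Y\in\{-1,1\}$. When $\mu=0$, the variance of $\hat\theta_L$ is at least $E_Pr_L^2/n=e^{LD_2}/n$. This settles the case $L=d$.

If $L<d$, the function $\mu=c\rho^{\beta(L+1)}\delta_{L+1}$ belongs to $\mathcal H^\beta(1)$ for a small constant $c$. For this function $E\hat\theta_L=0$, while $\theta_0=c\chi e^{-a(L+1)}$. The worst-case RMSE is therefore at least a constant multiple of
$$\max\{e^{-aL},\,n^{-1/2}e^{LD_2/2}\}\ge n^{-a/(2a+D_2)}.$$
Since $\ell$ is positive and not constant, $\Lambda$ is strictly convex. Hence $D_{1+\lambda}<D_2$, and $\kappa>a/(2a+D_2)$. ∎

### E. Proof of Theorem 4

**Part (i).** Let $\hat r_L$ and $\hat b$ be the empirical versions of $r_L$ and $b$. Condition on all covariates. By Theorem 1 (i), $\hat\theta_{\rm imp}$ estimates the target sample average of $\mu$ with RMSE at most $\sqrt5\,\hat\epsilon_n$. Monotonicity gives $\hat\epsilon_n\le T/n+\hat b(T)$ for every $T$. Taking $T=n^{1-\kappa}$, we obtain
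$$E|\hat\theta_{\rm imp}-\theta_0|\le m^{-1/2}+\sqrt5\,\{n^{-\kappa}+E\hat b(T)\}.$$

Condition on one target observation. Let $P_L$ and $Q_L$ be the source and target probabilities of its first $L$ letters. The numbers of source and target units sharing these letters are independent, with distributions $N\sim\mathrm{Bin}(n,P_L)$ and $1+\mathrm{Bin}(m-1,Q_L)$. We have
$$\Pr(N=0)\le\min\{1,(nP_L)^{-1}\},\qquad E(N^{-1};N>0)\le2/(nP_L).$$
By Jensen's inequality, the conditional mean of $\min(\rho_{L-1},\hat r_L/T)$ is at most a constant times
$$\rho^L\min\Big(1,\frac1{nP_L}\Big)+\min\Big(\rho^L,\frac{Q_L}{TP_L}\Big)+\min\Big(\rho^L,\frac1{TmP_L}\Big).$$
To bound $E\hat b(T)$, sum over $L$ and average over the target observation. By the definition of $\mathcal P$, we may replace both distributions by the product distributions at the cost of a constant. The three terms are bounded as follows.

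- If $\kappa_0<1$, the first terms sum to $O(n^{-\kappa_0})$, by Lemma 1 (i) with steps $-\log p_0(X_j)$. If $\kappa_0\ge1$, they sum to $O(n^{-1/2})$, by $\min(1,x)\le x^{1/2}$ and a geometric series.
- The second terms sum to $O(T^{-\lambda})=O(n^{-\kappa})$, again by Lemma 1 (i).
- The third term is at most a constant times the first when $\rho^L\ge1/T$. The remaining third terms sum to $O(1/T)$.

This proves (i).

**Part (ii).** Corollary 1 gives the lower bound $cn^{-\kappa}$. It remains to prove the bound $c_\eta n^{-(1+\eta)\kappa_0}$ for every $\eta>0$. We use moment matching, a standard device for large alphabets (Wu and Yang, 2016; Zeng et al., 2024).

Stop each sequence of letters when its $p_0$-probability first becomes at most $n^{-1-\eta}$. The stopped words $v$ partition the covariate space into cells. Their lengths $|v|$ are of order $\log n$, and their probabilities satisfy $p_0(v)\asymp n^{-1-\eta}$.

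Fix two letters, called 1 and 2, and an integer $J>1/\eta$. Independently for each $v$, draw $i_v\sim\mathrm{Bin}(J,1/2)$. Set $z_v=i_v/(2J)$ and $s_v=(-1)^{i_v}$.

Let $Q_{\mathbf X}=q_0^{\otimes d}$. Let the density of $P_{\mathbf X}$ with respect to $p_0^{\otimes d}$ be $1+p_0(2)z_v$ on sequences beginning with $v1$, be $1-p_0(1)z_v$ on those beginning with $v2$, and be one elsewhere. This preserves the probability of every cell and gives a pair in $\mathcal P$.

Take $Y\in\{-1,1\}$. Define two priors, indexed by a sign, through
$$\mu=\pm\frac{\rho^{|v|}s_v}{2\{1+p_0(2)z_v\}}\quad\text{on sequences beginning with }v1,$$
with $\mu=0$ elsewhere. Two sequences that agree in their first $L$ letters either have the same value of $\mu$, or both have $|\mu|\le\rho^L/2$. Thus $\mu\in\mathcal G(\boldsymbol\rho)$.

*The mixtures are close.* Given its cell, a source observation has a density that is affine in $(z_v,\pm s_v)$. The joint density of at most $J$ observations in a cell is therefore $A(z_v)\pm s_vB(z_v)$, where $A$ and $B$ are polynomials and $\deg B<J$. Since a $J$th finite difference annihilates $B$, we have $E\{s_vB(z_v)\}=0$.

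The two mixtures consequently coincide unless some cell contains more than $J$ source observations. The probability of that event is at most
$$\sum_v\{np_0(v)\}^{J+1}\le n^{1-\eta J}\to0.$$

*The parameters are separated.* Let $\tilde q$ be the product distribution with one-letter probabilities $\rho q_0p_0^{-\kappa_0}$. Then
$$\theta_0=\pm\frac{q_0(1)}2\sum_v\tilde q(v)\,p_0(v)^{\kappa_0}\frac{s_v}{1+p_0(2)z_v}.$$
The last factors are independent and bounded, with common mean
$$2^{-J}\int_0^1\{1-x^{p_0(2)/(2J)}\}^J\,dx>0.$$
Moreover, $\sum_v\tilde q(v)=1$ and $\max_v\tilde q(v)\to0$. By Chebyshev's inequality, $\pm\theta_0\ge c_\eta n^{-(1+\eta)\kappa_0}$ with probability tending to one under the respective priors.

Since the mixtures are asymptotically indistinguishable, any estimator fails to have the correct sign with probability at least $1/2-o(1)$ under one of them. This proves the bound. ∎
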